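# Short Proofs of Two Limit Theorems for the Sample Minkowski Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample from an absolutely continuous distribution in $\mathbb R^d$, $d\ge2$, once centered at its mean, prescribes the facet normals and areas of a polytope. Bonetti and Vitale proved a strong law for this polytope under a first moment condition. Under a second moment condition they proved a central limit theorem for the integrals of $C^1$ functions against its surface area measure. We give short proofs of both results under the same hypotheses. Empirical process theory is replaced by the observation that the Taylor remainders of the individual summands all have the same distribution. The argument also covers Lipschitz test functions.

## 1. Introduction

The sample Minkowski polytope and its two limit theorems are the subject of [3]. The obstacle in both theorems is that subtracting the sample mean destroys independence. For the central limit theorem, Bonetti and Vitale overcome it by truncating the mean, applying a Donsker theorem to a family of translated functions, and computing the derivatives of an expectation. The same use of empirical processes for the mean absolute deviation appears in [9] and [13, Example 19.25]. General treatments of statistics with estimated parameters, such as [8] and [10], likewise control the summands uniformly over a neighborhood of the parameter.

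This note shows that no uniformity is needed. We expand each summand to first order. By symmetry the $n$ remainders are identically distributed, so it suffices to look at the first, and that one is disposed of by the bounded convergence theorem. The only auxiliary lemma says that the gradient of a function homogeneous of degree one is constant along rays. The same lemma gives the strong law, with monomials as test functions.

The closest earlier argument known to us is that of Segers [12]; see also [2]. Segers expands the mean absolute deviation term by term, without empirical processes and even for dependent data. His proof is specific to the function $|x|$ on the line, and controls the remainder by counting the observations between the sample mean and the true mean. Symmetry, in itself a familiar device, takes the place of that count here. From [3] we keep the homogeneous extension of the test function and the Lipschitz comparison with the uncentered sample. The passage from measures to bodies is quoted in [3], whereas we prove it. That step is the classical compactness argument from Minkowski's problem [11, Section 8.2], also used in [7], and our radius bound is a version of one in [5].

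## 2. Background and Preliminaries

Throughout, $d\ge2$, and integrals are over the unit sphere $S^{d-1}$. A *convex body* $K$ is a compact convex set with interior points. We write $h_K$ for its support function, $V(K)$ for its volume, and $S_K$ for its surface area measure. It is *centered* if its Steiner point is the origin. Sets converge in the Hausdorff metric.

Two classical theorems are needed to define the objects under study [11, Sections 8.1 and 8.2].

**Theorem 1** (Minkowski). *If distinct unit vectors $u_1,\dots,u_n$ span $\mathbb R^d$ and $\sum f_iu_i=0$ with all $f_i>0$, then $\sum f_i\delta_{u_i}$ is the surface area measure of a $d$-dimensional polytope.*

**Theorem 2** (Aleksandrov, Fenchel–Jessen). *Convex bodies with the same surface area measure are translates of one another.*

We also use the following textbook facts [11].

(a) The Steiner point of a nonempty compact convex set lies in the set, moves with it under translations, and depends continuously on it.

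(b) A uniformly bounded sequence of nonempty compact convex sets has a convergent subsequence (Blaschke).

(c) The map $K\mapsto S_K$ is defined and weakly continuous on all nonempty compact convex sets. If $K$ lies in a hyperplane with unit normal $w$, then $S_K$ is concentrated on $\{w,-w\}$.

(d) For a convex body, $\int h_K\,dS_K=d\cdot V(K)\le C_d\,S_K(S^{d-1})^{d/(d-1)}$, where $C_d$ depends only on $d$ (the volume formula and the isoperimetric inequality).

Let $X,X_1,X_2,\dots$ be iid with an absolutely continuous distribution $\mu$ on $\mathbb R^d$ that has a finite mean. Put $\overline X_n=\frac1n\sum_{i=1}^nX_i$. For a function $g$ on $S^{d-1}$, let
$$\tilde g(x)=\|x\|\,g(x/\|x\|)\quad(x\neq0),\qquad \tilde g(0)=0.$$
Define finite measures $\varphi_n$ and $\varphi$ on the sphere by requiring, for bounded Borel $g$,
$$\int g\,d\varphi_n=\frac1n\sum_{i=1}^n\tilde g(X_i-\overline X_n),\qquad \int g\,d\varphi=E\tilde g(X-EX).\tag{1}$$
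Thus $\varphi_n$ places mass $\|X_i-\overline X_n\|/n$ at the direction of $X_i-\overline X_n$, and $\int u\,d\varphi_n(u)=0$.

For $n\ge d+1$, Theorem 1 applies to $\varphi_n$ almost surely. Indeed, the sample lies in no hyperplane, so the vectors $X_i-\overline X_n$ span $\mathbb R^d$. Given $i\ne j$, choose a third index $k$. Conditionally on all points but $X_k$, the mean $\overline X_n$ has a density, so it misses the line through $X_i$ and $X_j$. The vectors $X_i-\overline X_n$ are therefore nonzero and have distinct directions. The unique centered polytope $P_n$ with $S_{P_n}=\varphi_n$ is the *sample Minkowski polytope*.

Translating $\mu$ changes neither measure in (1), so **in all proofs we take $EX=0$.**

## 3. Strong Law of Large Numbers

The first result is Theorem 3 of [3]. We obtain the limit body and the convergence together, so the existence theorem for general surface area measures is not required.

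**Theorem 3.** *Let $\mu$ be absolutely continuous with finite mean. Then* (i) *there is a unique centered convex body $K_\varphi$ with surface area measure $\varphi$, and* (ii) *$P_n\to K_\varphi$ almost surely.*

*Proof.* Let $g$ be a monomial in the coordinates. By Lemma 1 below, $\tilde g$ is Lipschitz, say with constant $L$. Hence $\tilde g(X)$ is integrable and
$$\Big|\int g\,d\varphi_n-\frac1n\sum_{i=1}^n\tilde g(X_i)\Big|\le L\|\overline X_n\|.$$
There are countably many monomials, so the ordinary strong law shows that, with probability one,
$$\int g\,d\varphi_n\to\int g\,d\varphi\quad\text{for every polynomial }g.\tag{2}$$
Fix an outcome for which (2) holds and $P_n$ is defined for all $n\ge d+1$.

Since $\mu$ gives no mass to hyperplanes, the quadratic form
$$Q(v)=\int\langle v,u\rangle^2\,d\varphi(u)=E\big[\langle v,X\rangle^2/\|X\|\big]$$
is positive definite. By (2), the coefficients of the corresponding forms for $\varphi_n$ converge to those of $Q$. So for some $c>0$ we have $\int\langle v,u\rangle^2d\varphi_n(u)\ge c$ for all large $n$ and all unit $v$.

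Now let $rv\in P_n$, with $r\ge0$ and $\|v\|=1$. As $0\in P_n$ by (a), every unit vector $u$ satisfies
$$h_{P_n}(u)\ge r\max\{0,\langle v,u\rangle\}\ge\frac r2\big(\langle v,u\rangle+\langle v,u\rangle^2\big).$$
The linear term integrates to zero against $\varphi_n$, so (d) gives, for large $n$,
$$\frac{cr}2\le\int h_{P_n}\,d\varphi_n\le C_d\,\varphi_n(S^{d-1})^{d/(d-1)}.$$
The right side is bounded, by (2) with $g=1$. Thus the $P_n$ are uniformly bounded, and by (b) every subsequence has a further subsequence that converges.

Let $K$ be any such limit. By (c) and (2), the measures $S_K$ and $\varphi$ agree on polynomials, so $S_K=\varphi$ by the Weierstrass approximation theorem. Since $Q$ is positive definite and $d\ge2$, the measure $\varphi$ is not concentrated on an antipodal pair. Hence $K$ has interior points by (c), and it is centered by (a). Together with Theorem 2 this proves (i). It also shows that every subsequential limit equals $K_\varphi$, which proves (ii). □

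**Lemma 1.** *Let $g$ be $C^1$ in a neighborhood of $S^{d-1}$. Then $\tilde g$ is $C^1$ off the origin, and there is an $L<\infty$ such that $\|\nabla\tilde g\|\le L$ there and $\tilde g$ is $L$-Lipschitz on $\mathbb R^d$.*

*Proof.* The chain rule gives the first assertion. Differentiating $\tilde g(tx)=t\tilde g(x)$ in $x$ yields $\nabla\tilde g(tx)=\nabla\tilde g(x)$ for $t>0$. So $\|\nabla\tilde g\|$ is bounded by its maximum $L$ on the sphere. Since $\tilde g$ is also continuous at $0$, the mean value theorem applies on any segment, cut in two at the origin if necessary. □

## 4. Central Limit Theorem

The second result is Theorem 4 of [3], with the centering of $X$ in the variance made explicit.

**Theorem 4.** *Let $\mu$ be absolutely continuous with finite second moments, and let $g$ be $C^1$ in a neighborhood of $S^{d-1}$. Put $Y=X-EX$ and $a=E\nabla\tilde g(Y)$. Then*
$$\Delta_n=\sqrt n\Big[\int g\,d\varphi_n-\int g\,d\varphi\Big]$$
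*converges in distribution to the normal law with mean zero and variance $\operatorname{Var}[\tilde g(Y)-\langle a,Y\rangle]$.*

*Proof.* For $x\ne0$, define $\rho(x,\theta)$ by $\rho(x,0)=0$ and
$$\tilde g(x-\theta)=\tilde g(x)-\langle\nabla\tilde g(x),\theta\rangle+\|\theta\|\,\rho(x,\theta).\tag{3}$$
By Lemma 1, $|\rho|\le2L$, and $\rho(x,\theta)\to0$ as $\theta\to0$ for each fixed $x$. Substituting (3) into (1), with $x=X_i$ and $\theta=\overline X_n$, gives
$$
\begin{aligned}
\Delta_n={}&\frac1{\sqrt n}\sum_{i=1}^n\big[\tilde g(X_i)-\langle a,X_i\rangle-E\tilde g(X)\big]\\
&+\Big\langle a-\frac1n\sum_{i=1}^n\nabla\tilde g(X_i),\ \sqrt n\,\overline X_n\Big\rangle
+\|\sqrt n\,\overline X_n\|\cdot\frac1n\sum_{i=1}^n\rho(X_i,\overline X_n).
\end{aligned}
$$
The first term has the asserted limit by the ordinary central limit theorem. The vectors $\sqrt n\,\overline X_n$ are bounded in probability, so the second term tends to zero in probability by the law of large numbers.

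For the third term, note that $\overline X_n$ is symmetric in the observations, so all the pairs $(X_i,\overline X_n)$, $1\le i\le n$, have the same distribution. Therefore
$$E\Big|\frac1n\sum_{i=1}^n\rho(X_i,\overline X_n)\Big|\le E\big|\rho(X_1,\overline X_n)\big|.\tag{4}$$
Almost surely $X_1\ne0$ and $\overline X_n\to0$, and then $\rho(X_1,\overline X_n)\to0$. By bounded convergence the right side of (4) tends to zero. So the third term also tends to zero in probability, and Slutsky's lemma completes the proof. □

In [3] the vector $a$ is written $\nabla E\tilde g(X)$, meaning the gradient at $0$ of $\theta\mapsto E\tilde g(X+\theta)$ when $EX=0$. The two agree, since taking expectations in (3) and using bounded convergence gives
$$E\tilde g(X-\theta)=E\tilde g(X)-\langle a,\theta\rangle+o(\|\theta\|).$$

**Example.** For $g=1$ we have $\tilde g(x)=\|x\|$ and $a=E[Y/\|Y\|]$. As in [3], $\sqrt n$ times the difference between the surface areas of $P_n$ and $K_\varphi$ is asymptotically normal, with variance $\operatorname{Var}[\|Y\|-\langle a,Y\rangle]$. If $\mu$ is symmetric about its mean, then $a=0$ and the centering has no effect on the limit.

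## 5. Final Remarks

1. Theorem 4 holds, with the same proof, for every Lipschitz function $g$ on $S^{d-1}$. The proof used only that $\tilde g$ is Lipschitz and is almost surely differentiable at $Y$. To check the first property, let $g$ have Lipschitz constant $\ell$ and let $|g|\le m$. For unit vectors $u,v$ and $0\le s\le t$, the identity $\|su-tv\|^2=(t-s)^2+st\|u-v\|^2$ gives
$$|\tilde g(su)-\tilde g(tv)|\le\ell s\|u-v\|+m(t-s)\le(\ell+m)\|su-tv\|.$$
The second property follows from the absolute continuity of $\mu$ and Rademacher's theorem that a Lipschitz function on $\mathbb R^d$ is differentiable almost everywhere [6]. One then defines $\rho(x,\theta)$ only at points $x$ of differentiability. The choice $g=h_C/d$ gives asymptotic normality of the mixed volume $V(P_n,\dots,P_n,C)$ for any fixed convex body $C$, smooth or not.

2. The compactness argument in Theorem 3 yields no rate of convergence. Quantitative passages from surface area measures to bodies are given in [1] and [4]. The first of these also treats random samples of unit normals, recentered in essentially the manner of (1).
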